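# Nonparametric density estimation and testing with many nuisance parameters: optimal rates and a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, how accurately the error density of a linear regression can be estimated (up to translation) and tested for normality when there are $p\le n^\gamma$, $\gamma<1$, unrestricted coefficients. The errors are IID, with four moments and a density of Sobolev smoothness $r>1/2$. Upper bounds hold for every design. Matching lower bounds hold for random designs having independent standardized entries with bounded fourth moments. For $r\ge1$, a deconvolution of prediction residuals is optimal for both problems and yields an asymptotically pivotal test. For $r<1$ and $p$ above an explicit power of $n$, an exhaustive search over the coefficients does better by a power of $n$. If the continuous learning with errors problem is hard, then under Gaussian designs no polynomial time procedure achieves such an improvement.

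**Keywords** Goodness-of-fit · Many nuisance parameters · Minimax rates · Deconvolution · Computational lower bounds

**Mathematics Subject Classification** 62G07 · 62G10 · 62C20 · 68Q17

## 1 Introduction

Distributional assumptions are usually examined only after parameters have been fitted. For a fixed number of parameters, Marsh (2019) finds that this step is asymptotically harmless: the series estimator of Barron and Sheu (1991) keeps its rate, and the associated test remains pivotal. Matters are less clear when there are many parameters. In a regression with $p$ coefficients, the bias of the empirical distribution of the residuals can exceed its sampling error once $p^2/n$ is large, see Portnoy (1986) and Mammen (1996). Efromovich (2005) shows that nothing is lost in estimating the error density around a smooth regression curve. For $p$ proportional to $n$, El Karoui and Purdom (2018) observe that prediction residuals resemble errors plus Gaussian noise, and propose to deconvolve them. These results concern particular procedures, or cases in which fitting is free.

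This paper asks what the nuisance parameters must cost, whatever procedure is used. There are three findings, for densities of Sobolev smoothness $r>1/2$ and $p\le n^\gamma$, $\gamma<1$.

First, when $r\ge1$, they add $(p/n)^r$ to the squared $L^2$ error of both estimation and testing, up to logarithms. The upper bound holds for every design and the lower bound for designs with independent entries. In particular, the classical rates survive exactly when $p=O(n^{(2r-1)/(2r+1)})$ for estimation and $p=O(n^{(4r-3)/(4r+1)})$ for testing.

Second, the analogy with deconvolution fails when $r<1$. Fine structure which least squares blurs can be restored by searching for the coefficients that bring it into focus. The cost of estimating the shape of the density is then $p/n$, up to logarithms, rather than $(p/n)^r$. Testing has a further intermediate regime.

Lastly, this gain is computationally out of reach. For Gaussian designs, a polynomial time procedure improving on $(p/n)^r$ by any power of $n$ would solve the continuous learning with errors problem of Bruna et al. (2021), and hence give quantum algorithms for worst-case lattice problems. Recent computational barriers in regression, such as those of Diakonikolas et al. (2026) and Compton and Schramm (2026), concern the coefficients and statistical query algorithms. The barrier here concerns checking the model, and applies to all polynomial time algorithms.

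Section 2 treats estimation. Section 3 treats testing and then computation, and Section 4 concludes. Appendix A contains all proofs, and Appendix B tabulates some of the rates.

## 2 Optimal nonparametric estimation of the error density

### 2.1 The model and two estimators

We observe an $n\times p$ matrix $X$ and
$$Y=X\beta+\varepsilon,\qquad \beta\in\mathbb R^p. \tag{1}$$
Put $\kappa=p/n$. Let $H$ be the projection onto the column space of $X$, and $M=I-H$. Write $f^*(t)=\int e^{ity}f(y)\,dy$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is the $L^2$ norm of a function or the operator norm of a matrix. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$.

**Assumption 1**

(i) $1\le p\le n^\gamma$ for a fixed $\gamma\in(0,1)$.

(ii) The $\varepsilon_j$ are IID and independent of $X$. Their density $g$ lies in the class $\mathcal G$ defined by
$$\int yg(y)\,dy=0,\qquad \int y^4g(y)\,dy\le L,\qquad \int(1+t^2)^r|g^*(t)|^2dt\le L.$$
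Here $r>1/2$, and $L$ is large enough that $\phi$ satisfies both inequalities with $L/2$.

Densities in $\mathcal G$ are uniformly bounded, so the variance $\sigma^2$ of $g$ is at least some $\sigma_0^2(r,L)>0$. The next assumption is used only for lower bounds.

**Assumption 2** The entries of $X$ are independent, with mean zero, variance one and fourth moments at most $A$.

Since location is itself a nuisance, we measure error by
$$d(f,g)=\inf_{|a|\le1}\|f-g(\cdot-a)\|.$$
Throughout, $c$ and $C$ are positive constants depending only on $r,L,\gamma,A$, and $n$ is sufficiently large.

The first estimator deconvolves prediction residuals. Form a set $\mathcal I$ by including each $j$ with $H_{jj}\le2\kappa$ independently with probability $1/8$. Redraw unless $N=|\mathcal I|\ge n/32$ and $\|H_{\mathcal I\mathcal I}\|\le1/2$. Thereafter $\mathcal I$ is treated as fixed. Least squares on the remaining observations gives prediction residuals
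$$R_j=\varepsilon_j+\sum_{l\notin\mathcal I}b_{jl}\varepsilon_l,\qquad j\in\mathcal I, \tag{2}$$
with known $b_{jl}$. Define
$$\hat\psi(t)=\frac1N\sum_{j\in\mathcal I}e^{itR_j},\qquad W[f](t)=\frac1N\sum_{j\in\mathcal I}\prod_{l\notin\mathcal I}f(b_{jl}t).$$
Then $E\hat\psi=g^*W[g^*]$. The blurring factor $W[g^*]$ is unknown, but it involves only low frequencies of $g^*$. To estimate these, start from $f_0\equiv1$ and iterate
$$f_{k+1}(t)=\Pi\Big(\hat\psi(t)-it\bar R-f_k(t)\{W[f_k](t)-1\}\Big),\qquad |t|\le1, \tag{3}$$
where $\bar R$ is the mean of the $R_j$ and $\Pi$ projects onto the closed unit disc.

Let $q=\lceil1/(1-\gamma)\rceil$ and $\bar m=\tfrac12L^{-1/4}\kappa^{-1/2}$. For $|t|\le\bar m$, let $\hat W(t)$ be the projection of $W[f_q](t)$ onto the disc $|z-1|\le1/2$. The estimator $\hat g$ is defined by
$$\hat g^*=\frac{\hat\psi}{\hat W}\,1_{[-m,m]},\qquad m=\min\{n^{1/(2r+1)},\bar m\}.$$
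Because $q$ is fixed, $\hat g$ can be evaluated in polynomial time. Integrals may be replaced by Riemann sums on a polynomially fine grid, with $\hat g(y)=0$ for $|y|>n$.

The second estimator searches over fitted values. Let $\mathcal V$ consist of those $v$ in the column space of $X$ with $|v-HY|\le\sqrt n/4$, and put
$$\hat\psi_v(t)=\frac1n\sum_{j=1}^ne^{it(Y_j-v_j)},\qquad x_n=10p\log n .$$
Take $m=\min\{n^{1/(2r+1)},(n/x_n)^{1/(2r)}\}$, and let $\tilde v$ maximize $\int_{-m}^m|\hat\psi_v|^2$ over $\mathcal V$. This is a version of the minimum error entropy criterion of Erdogmus and Principe (2002). Define $\tilde g^*$ as the projection of $\hat\psi_{\tilde v}1_{[-m,m]}$ onto the $L^2$ ball of radius $\sqrt L$.

### 2.2 Theoretical results

**Theorem 1** *Suppose that Assumption 1 holds.*

*(i) For every design, every $\beta$ and every $g\in\mathcal G$,*
$$E\|\hat g-g\|^2\le C\big(n^{-2r/(2r+1)}+\kappa^r\big).$$

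*(ii) For every design, every $\beta$ and every $g\in\mathcal G$,*
$$E\,d(\tilde g,g)^2\le C\big(n^{-2r/(2r+1)}+\kappa\log n\big).$$

*(iii) Under Assumption 2, every estimator $\check g$ satisfies*
$$\sup_{\beta,\,g\in\mathcal G}E\,d(\check g,g)^2\ge c\big(n^{-2r/(2r+1)}+\min\{(\kappa/\log n)^r,\kappa\}\big).$$

The minimax risk is therefore $n^{-2r/(2r+1)}+\kappa^{\max(r,1)}$, up to logarithms. For $r\ge1$ the same holds in ordinary $L^2$ loss, since (i) does not use the translation.

The change at $r=1$ has a simple interpretation. Fitting blurs the errors on the scale $\sqrt\kappa$, which hides frequencies above $\kappa^{-1/2}$. These can carry squared norm $\kappa^r$. A search over $p$ coefficients can recover them when their squared norm exceeds about $\kappa$, and this is possible only for $r<1$.

## 3 Optimal and asymptotically pivotal tests for goodness of fit

### 3.1 Main results

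For $g\in\mathcal G$ with unknown variance $\sigma^2$, consider
$$H_0:g=\phi_\sigma\qquad\text{against}\qquad H_1:\|g-\phi_\sigma\|\ge\rho .$$
A test *separates at $\rho$* if its largest type I and type II error probabilities, over $\beta$ and $g$, sum to at most $1/4$.

Let $\hat\sigma^2=\max\{\sigma_0^2,|MY|^2/\operatorname{tr}M\}$. For $m\le\bar m$, define a statistic of the type of Bickel and Rosenblatt (1973),
$$\hat\lambda_m=N\int_{-m}^m|\hat\psi-\hat W\phi^*_{\hat\sigma}|^2dt,\qquad \hat\Lambda_m=\frac{\hat\lambda_m-2m}{(4\sqrt\pi\,m/\hat\sigma)^{1/2}} .$$
The *deconvolution test* rejects when $\hat\Lambda_m>1.645$, with $m=\min\{n^{2/(4r+1)},\bar m\}$.

For the *search test*, put
$$s(x)=\max\{(x/n^2)^{2r/(4r+1)},\,x/n\}.$$
Take $m=s(x_n)^{-1/(2r)}$ and $\mathcal T=\{t:\log n\le|t|\le m\}$, of length $|\mathcal T|$. The test rejects if either $\hat\Lambda_{\log n}>1.645$ or
$$\sup_{v\in\mathcal V}\ n\int_{\mathcal T}|\hat\psi_v|^2dt-|\mathcal T|>C_1(\sqrt{mx_n}+x_n), \tag{4}$$
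where $C_1$ is a sufficiently large constant.

**Theorem 2** *Suppose that Assumption 1 holds.*

*(i) Under $H_0$, if $m\to\infty$ with $m\le\bar m$, then $\hat\Lambda_m\to_dN(0,1)$, uniformly in the design, $\beta$ and $\sigma$.*

*(ii) For every design, the deconvolution test separates at $\rho$ if $\rho^2\ge C(n^{-4r/(4r+1)}+\kappa^r)$.*

*(iii) For every design, the search test separates at $\rho$ if $\rho^2\ge Cs(p\log n)$.*

*(iv) Under Assumption 2, no test separates at $\rho$ if*
$$\rho^2\le c\big(n^{-4r/(4r+1)}+\min\{(\kappa/\log n)^r,s(p)\}\big).$$

The optimal squared separation is thus $n^{-4r/(4r+1)}+\min\{\kappa^r,s(p)\}$, up to logarithms. The first terms in Theorems 1 and 2 are the classical rates for observed errors, see Tsybakov (2009) and Ingster (1987). The following Corollary says, with no logarithmic slack, when they survive.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold with $r\ge1$. The minimax risk is $O(n^{-2r/(2r+1)})$ if and only if $p=O(n^{(2r-1)/(2r+1)})$. Separation with $\rho^2=O(n^{-4r/(4r+1)})$ is possible if and only if $p=O(n^{(4r-3)/(4r+1)})$. Both conditions are sufficient for every design.*

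For $r=2$ the thresholds are $n^{3/5}$ and $n^{5/9}$, both larger than $\sqrt n$.

### 3.2 Polynomial time procedures

Algorithms may be randomized and operate on real numbers. An estimator runs in polynomial time if its value at any given point can be computed in time polynomial in $n$.

Let $u$ be uniform on the unit sphere of $\mathbb R^k$. Given $u$, consider independent pairs $(x_j,z_j)$ with
$$z_j=\sqrt{2k/\pi}\;u'x_j+e_j \pmod 1, \tag{5}$$
where $x_j\sim N(0,I_k)$ and $e_j\sim N(0,1/(8\pi))$ are independent.

**Assumption 3** No algorithm running in time polynomial in $k$ distinguishes samples from (5), with advantage at least $1/2$ for all large $k$, from samples in which $z_j$ is uniform and independent of $x_j$.

After rescaling, (5) is continuous learning with errors, with frequency $2\sqrt k$ and noise width $1/2$. Bruna et al. (2021) prove that an algorithm violating Assumption 3 would give polynomial time quantum algorithms for the lattice problems GapSVP and SIVP, in every $k$-dimensional lattice, with approximation factor $\tilde O(k)$.

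**Theorem 3** *Suppose that Assumptions 1 and 3 hold, $p=\lfloor n^\gamma\rfloor$, and $X$ has IID $N(0,1)$ entries. Fix $\nu>0$ and put $\rho_n=\kappa^{r/2}n^{-\nu}$. No polynomial time test separates at $\rho_n$ for all large $n$. No polynomial time estimator has $\sup_{\beta,g}E\,d(\check g,g)^2=O(\rho_n^2)$.*

Let $a^*$ be the supremum of those $a$ for which risk, or squared separation, $O(n^{-a})$ is attainable. Define $a^P$ in the same way for polynomial time procedures. The three theorems together give the following.

**Corollary 2** *Under the conditions of Theorem 3, for estimation*
$$a^P=\min\Big\{\frac{2r}{2r+1},\,r(1-\gamma)\Big\},\qquad a^*=\min\Big\{\frac{2r}{2r+1},\,\max(r,1)(1-\gamma)\Big\},$$
*while for testing*
$$a^P=\min\Big\{\frac{4r}{4r+1},\,r(1-\gamma)\Big\},\qquad a^*=\max\Big\{a^P,\ \min\Big(\frac{2r(2-\gamma)}{4r+1},\,1-\gamma\Big)\Big\}.$$
*Hence $a^P<a^*$ if and only if $r<1$ and $\gamma$ exceeds $(2r-1)/(2r+1)$ for estimation, or $(4r-3)/(4r-1)$ for testing.*

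Only the upper bounds on $a^P$ use Assumption 3. For $1/2<r\le3/4$, the gap in testing is present for every $\gamma\in(0,1)$.

## 4 Conclusions

This paper has quantified the cost of estimating regression coefficients before examining the error distribution. With at least one derivative, an explicit correction of the residuals is optimal up to logarithms, and gives a standard normal test under any design. With less smoothness the data can contain substantially more information than this correction uses. Under a standard lattice hardness assumption and Gaussian designs, that information cannot be extracted efficiently.

The procedures require knowledge of $r$ and $L$, and the loss is $L^2$ rather than the relative entropy used by Marsh (2019). The exact logarithmic factors, the range $r\le1/2$ and nonlinear nuisance parameters are not settled here.

## A Appendix A: Proofs

The symbols $O_p$ and $o_p$ are uniform in $g\in\mathcal G$, $\beta$ and the design. Assumption 1 and the Cauchy–Schwarz inequality give
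$$\int|g^*|\le C,\quad \sup g\le C,\quad \int_{|t|>m}|g^*|^2\le Lm^{-2r},\quad \int_{-m}^mt^2|g^*|^2\le L(1+m^{2-2r}). \tag{6}$$

### Preliminary lemmas

**Lemma 1** *A draw of $\mathcal I$ is rejected with probability smaller than any power of $1/n$. For an accepted draw, $B=(b_{jl})$ satisfies $\|B\|\le1$ and $\sum_lb_{jl}^2\le4\kappa$ for each $j$.*

*Proof* Write $H=UU'$ with $U'U=I$, and let $u_j'$ be the rows of $U$. At least $n/2$ rows have $|u_j|^2\le2\kappa$, so $N\ge n/32$ except with probability $e^{-cn}$.

The matrix Chernoff inequality (Tropp 2012) concerns a sum of independent positive semidefinite matrices of order at most $p$ and norm at most $R$, whose mean has norm at most $\mu$. It bounds the probability that the norm of the sum exceeds $t\ge e\mu$ by $p(e\mu/t)^{t/R}$. Applied to $\sum_{j\in\mathcal I}u_ju_j'$, it gives
$$\Pr[\|H_{\mathcal I\mathcal I}\|>1/2]\le p(e/4)^{1/(4\kappa)}.$$

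Let $\mathcal S$ be the complement of an accepted $\mathcal I$. Then $U_{\mathcal S}'U_{\mathcal S}\succeq I/2$ and $B=-U_{\mathcal I}(U_{\mathcal S}'U_{\mathcal S})^{-1}U_{\mathcal S}'$. Hence $BB'\preceq2H_{\mathcal I\mathcal I}$, which gives both bounds. $\square$

**Lemma 2** *Let $Q$ have rows $q_j'$, and let $F:\mathbb R\to\mathbb C$ satisfy $|F''|\le K$. Then*
$$\operatorname{Var}\sum_jF(q_j'\varepsilon)\le C\|Q\|^2\sum_j\big(E|F'(q_j'\varepsilon)|^2+K^2|q_j|^2\big).$$

*Proof* Regard the sum as a function $h_l$ of $\varepsilon_l$ alone. Then $|h_l''|\le Ks_l$, where $s_l=\sum_jq_{jl}^2\le\|Q\|^2$. Therefore
$$|h_l(y)-h_l(0)|\le|h_l'(0)||y|+Ks_ly^2/2,\qquad |h_l'(0)|\le|h_l'(y)|+Ks_l|y|.$$
Given the other errors, the variance of $h_l(\varepsilon_l)$ is thus at most $C(E|h_l'(\varepsilon_l)|^2+K^2s_l^2)$. Sum over $l$ by the Efron–Stein inequality, and use $\sum_l|h_l'(\varepsilon_l)|^2\le\|Q\|^2\sum_j|F'(q_j'\varepsilon)|^2$. $\square$

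In (2), put $\Delta_j=R_j-\varepsilon_j$ and $w(t)=N^{-1}\sum_je^{it\Delta_j}$. Let $W=Ew=W[g^*]$.

**Lemma 3** *For $|t|\le\bar m$,*
$$|W(t)-1|\le\tfrac12,\qquad E|w(t)-W(t)|^2\le Ct^2/n,\qquad E|\hat W(t)-W(t)|^2\le C/n .$$

*Proof* By Lemma 1, $|b_{jl}t|\le1$. For $f,\tilde f$ with values in the unit disc,
$$|W[f](t)-W[\tilde f](t)|\le\frac1N\sum_{j,l}|f(b_{jl}t)-\tilde f(b_{jl}t)|. \tag{7}$$
Since $|g^*(t)-1|\le\sigma^2t^2/2$, this gives $|W(t)-1|\le2\sigma^2\kappa t^2\le1/2$. Lemma 2 with $Q=B$ gives $\operatorname{Var}w(t)\le C(t^2+\kappa t^4)/n\le Ct^2/n$.

Next apply Lemma 2 with $Q=(I\ \ B)$ and $F(y)=e^{ity}-ity$, for which $|F'(y)|\le t^2|y|$ and $|F''|\le t^2$. This yields
$$E|\hat\psi(t)-it\bar R-g^*(t)W(t)|^2\le Ct^4/n .$$
Let $\eta_k=\sup_{0<|t|\le1}t^{-2}(E|f_k(t)-g^*(t)|^2)^{1/2}$, so that $\eta_0\le C$. Compare (3) with the identity $g^*=g^*W-g^*(W-1)$. The map $\Pi$ is a contraction, and
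$$|f_k(W[f_k]-1)-g^*(W-1)|\le|W[f_k]-W|+|f_k-g^*||W-1|.$$
By (7) and Minkowski's inequality, $\eta_{k+1}\le Cn^{-1/2}+C\kappa\eta_k$. As $\kappa^q\le1/n$, we obtain $\eta_q\le Cn^{-1/2}$. A final use of (7) bounds the root mean square of $\hat W(t)-W(t)$ by $4\kappa t^2\eta_q\le Cn^{-1/2}$. $\square$

In the next lemma, $\mathcal T\subset[-m,m]$ is symmetric and $m\ge1$. Norms and inner products are those of the real Hilbert space of $h\in L^2(\mathcal T)$ with $h(-t)=\overline{h(t)}$.

**Lemma 4** *For fixed numbers $\Delta_1,\dots,\Delta_N$, let $\xi_j(t)=e^{it\Delta_j}\{e^{it\varepsilon_j}-g^*(t)\}$ and $\xi=N^{-1}\sum_j\xi_j$. Then*
$$\big|\|\xi_j\|^2-|\mathcal T|\big|\le C,\qquad E\langle\xi_j,h\rangle^2\le C\|h\|^2, \tag{8}$$
*and, for $1\le x\le N/m$,*
$$\Pr\Big[\big|N\|\xi\|^2-|\mathcal T|\big|>C(\sqrt{mx}+x)\Big]\le6e^{-x}. \tag{9}$$

*Proof* The first bound in (8) follows from $\int|g^*|\le C$. The second follows from $\sup g\le C$ and Plancherel's theorem.

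For (9) we use Theorem 3.4 of Houdré and Reynaud-Bouret (2003). For independent variables and degenerate kernels $h_{jl}$, it gives
$$\Big|\sum_{l<j}h_{jl}\Big|\le C(K_1x^{1/2}+K_2x+K_3x^{3/2}+K_4x^2)$$
with probability at least $1-6e^{-x}$, where

- $K_1^2=\sum Eh_{jl}^2$;
- $K_2$ is the supremum of $E\sum h_{jl}\alpha_j(\varepsilon_j)\tilde\alpha_l(\varepsilon_l)$ subject to $\sum E\alpha_j^2\le1$ and $\sum E\tilde\alpha_l^2\le1$;
- $K_3^2$ bounds every $\sum_{l\ne j}E[h_{jl}^2\mid\varepsilon_j]$;
- $K_4=\max\sup|h_{jl}|$.

Take $h_{jl}=\langle\xi_j,\xi_l\rangle$. By (8), $K_1^2\le CN^2m$, $K_3^2\le CNm$ and $K_4\le Cm$. Also by (8), $\|E\alpha_j\xi_j\|^2\le CE\alpha_j^2$, whence $K_2\le CN$. Divide by $N$, use $mx\le N$, and add the diagonal terms. $\square$

The lower bounds rest on the following inequality. A bound of the kind in (10), for uniformly distributed subspaces, is used by Diakonikolas et al. (2023).

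**Lemma 5** *Let Assumption 2 hold. Let $\varepsilon$ be independent of $X$, with square integrable density $\ell$ relative to $N(0,I_n)$. Let $\chi^2$ be the chi-squared divergence of the law of $(X,M\varepsilon)$ from its law when $\ell\equiv1$. Put $K(\varrho)=E\ell(Z)\ell(\tilde Z)$, where $Z,\tilde Z$ are jointly normal, each $N(0,I_n)$, with cross-covariance $\varrho I_n$. Then*
$$\chi^2\le K(e^{-c\kappa})-1+e^{-cp}\{K(1)-1\}.$$

*Proof* Expand $\ell$ in Hermite polynomials, with symmetric coefficient tensors $T_k$ normalized so that $K(\varrho)=\sum_{k\ge0}\varrho^k|T_k|^2$. The likelihood ratio of $(X,M\varepsilon)$ is the Gaussian conditional expectation of $\ell$ given $(X,M\varepsilon)$. This operation replaces $T_k$ by $M^{\otimes k}T_k$ (Janson 1997, Chapter 4). Hence
$$\chi^2=\sum_{k\ge1}\langle T_k,E[M^{\otimes k}]T_k\rangle .$$

Let $\lambda_k$ be the largest eigenvalue of $E[M^{\otimes k}]$ on symmetric tensors, with eigentensor $T$. Choose a unit vector $y$ maximizing $|\langle T,y^{\otimes k}\rangle|$. The maximum is positive, and $\lambda_k\langle T,y^{\otimes k}\rangle=E\langle T,(My)^{\otimes k}\rangle$. Consequently
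$$\lambda_k\le\sup_{|y|=1}E|My|^k. \tag{10}$$

Let $M_l$ project onto the orthogonal complement of the first $l$ columns $X_1,\dots,X_l$, and let $v$ be the direction of $M_{l-1}y$. Then
$$|M_ly|^2\le|M_{l-1}y|^2\{1-(v'X_l)^2/|X_l|^2\}.$$
Given the earlier columns, the Paley–Zygmund inequality shows that $(v'X_l)^2\ge1/2$ with probability at least $1/(4A+12)$. By Markov's inequality, $|X_l|^2>(8A+24)n$ has at most half that probability.

Thus $|M_ly|^2$ never increases, and at each step it contracts by a factor $1-c/n$ with conditional probability at least $c$. It follows that
$$\lambda_k\le\exp\{-cp\min(k/n,1)\}\le e^{-c\kappa k}+e^{-cp}.$$
Multiplying by $|T_k|^2$ and summing proves the lemma. $\square$

For a large integer $m$ and a small constant $c_1$, put $\tau=c_1m^{-r-1/2}$ and $t_l=6(m+l)$. For $\omega\in\{-1,0,1\}^m$ define
$$g_\omega(y)=\phi(y)\Big\{1+\tau\sum_{l=1}^m\omega_l\big(\cos t_ly-e^{-t_l^2/2}\big)\Big\}.$$

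**Lemma 6** *(a) $g_\omega\in\mathcal G$.*

*(b) On $|t-t_l|\le1$ we have $|g^*_\omega|\ge\tau/4$ if $\omega_l\ne0$, and $|g^*_\omega|\le\tau/8$ if $\omega_l=0$.*

*(c) Let the errors be IID from $g_\omega$ given $\omega$, and put $\theta=e^{-c\kappa m^2}$. Under Assumption 2,*
$$\chi^2\le e^{c_1^2\theta S}-1+e^{-cp}(e^{c_1^2S}-1), \tag{11}$$
*where $c$ does not depend on $c_1$. Here $S=nm^{-2r}$ if $\omega$ is fixed, and $S=\min\{nm^{-2r},n^2m^{-4r-1}\}$ if $\omega$ is uniform on $\{-1,1\}^m$.*

*Proof* For standard normal variables $Z,\tilde Z$ with correlation $\varrho\in[0,1]$, the covariance of $\cos sZ$ and $\cos t\tilde Z$ is $\Gamma_\varrho(s,t)=e^{-(s^2+t^2)/2}\{\cosh(\varrho st)-1\}$. Thus
$$0\le\Gamma_\varrho(s,t)\le\tfrac12e^{-(|s|-|t|)^2/2}e^{-(1-\varrho)|st|}. \tag{12}$$
Moreover $g_\omega^*(t)=e^{-t^2/2}+\tau\sum_l\omega_l\Gamma_1(t,t_l)$.

As $2\tau m\le1$, $g_\omega$ is an even density bounded by $2\phi$. By (12), the squared Sobolev norm of $g_\omega-\phi$ is at most $C\tau^2m^{2r+1}=Cc_1^2$. This proves (a).

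On $|t-t_l|\le1$ we have $\Gamma_1(t,t_l)\ge0.3$, the other $\Gamma_1(t,t_j)$ sum to less than $0.01$, and $e^{-t^2/2}\le\tau/100$. This proves (b).

Let $G_\varrho$ be the matrix with entries $\Gamma_\varrho(t_j,t_l)$. By (12), $\|G_\varrho\|\le e^{-(1-\varrho)m^2}$. For an independent copy $\tilde\omega$ of $\omega$,
$$K(\varrho)=E(1+\tau^2\omega'G_\varrho\tilde\omega)^n\le E\exp(n\tau^2\omega'G_\varrho\tilde\omega).$$
The right side is always at most $\exp(n\tau^2m\|G_\varrho\|)$. For random signs, conditioning on $\tilde\omega$ also bounds it by $\exp(n^2\tau^4m\|G_\varrho\|^2/2)$. Lemma 5 now gives (c). $\square$

To apply Lemma 6, give $\beta$ a $N(0,V I_p)$ prior, and write $Y=M\varepsilon+X(\beta+X^+\varepsilon)$, where $X^+$ is the pseudoinverse. As $V\to\infty$, the total variation distance between the laws of $(X,Y)$ and $(X,M\varepsilon+X\beta)$ tends to zero under each $g_\omega$. It therefore suffices to bound the error probabilities of randomized procedures based on $(X,M\varepsilon)$.

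### Proof of Theorem 1

*Part (i):* Conditionally on the errors outside $\mathcal I$, we have $\hat\psi=g^*w+\xi$, with $\xi$ as in Lemma 4 and $E|\xi(t)|^2\le1/N$. On $[-m,m]$,
$$|\hat g^*-g^*|\le2|\xi|+2|g^*||w-\hat W|.$$
Lemma 3 and (6) bound the risk by $C\{(m+m^{2-2r})/n+m^{-2r}\}$. Since $2-2r<1$, this is at most $C(m/n+m^{-2r})$, and the choice of $m$ gives the result.

*Part (ii):* By Markov's inequality, $|H\varepsilon|\le\sqrt n/4$ except with probability $C\kappa$. On that event, the residuals $Y-v$, $v\in\mathcal V$, have the form $\varepsilon+\Delta$. Here $\Delta$ ranges over a subset, containing $0$, of the ball $\mathcal B$ of radius $\sqrt n/2$ in the column space of $X$.

Use Lemma 4 with $N=n$ and $\mathcal T=[-m,m]$, noting that $mx_n\le n$ because $r>1/2$. Write $\hat\psi_v=g^*w_\Delta+\xi_\Delta$, where $w_\Delta(t)=n^{-1}\sum_je^{it\Delta_j}$. Put $h_j=g^*(w_\Delta e^{-it\Delta_j}-1)$ and
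$$V_\Delta=\frac1n\sum_j\|h_j\|^2=\int_{-m}^m|g^*|^2(1-|w_\Delta|^2),\qquad Z_\Delta=\frac1n\sum_j\langle e^{it\varepsilon_j}-g^*,h_j\rangle .$$
Expanding the squares gives
$$\|g^*w_\Delta+\xi_\Delta\|^2-\|g^*+\xi_0\|^2=-V_\Delta+2Z_\Delta+\|\xi_\Delta\|^2-\|\xi_0\|^2. \tag{13}$$

For fixed $\Delta$, the summands of $Z_\Delta$ are independent, centred and bounded by $4\int|g^*|$. By (8), their variances total at most $CnV_\Delta$. Bernstein's inequality and (9) therefore give, except with probability $8e^{-x_n}$,
$$|Z_\Delta|\le V_\Delta/4+Cx_n/n,\qquad \big|n\|\xi_\Delta\|^2-|\mathcal T|\big|\le C(\sqrt{mx_n}+x_n). \tag{14}$$
The ball $\mathcal B$ has an $n^{-5}$-net of at most $n^{6p}$ points. Moving $\Delta$ by $n^{-5}$ changes $Z_\Delta$, $V_\Delta$ and $\|\xi_\Delta\|^2$ by $O(m^2n^{-5})=O(n^{-3})$. So (14) holds throughout $\mathcal B$, except with probability $8n^{-4p}$.

At the maximizer (13) is nonnegative. By (14), both $V_\Delta$ and $\|\xi_\Delta\|^2$ are then at most $C(m+x_n)/n$. At least $3n/4$ indices have $|\Delta_j|\le1$, and one of these has $\|h_j\|^2\le2V_\Delta$. For that index,
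$$\|\hat\psi_{\tilde v}-g^*e^{it\Delta_j}\|^2\le2\|h_j\|^2+2\|\xi_\Delta\|^2\le C(m+x_n)/n .$$
The final projection cannot increase the distance to $g^*e^{it\Delta_j}$, and it bounds the loss on the exceptional events. The risk is thus at most $C\{(m+x_n)/n+m^{-2r}\}$, as required.

*Part (iii):* For a large constant $C_2$, take
$$m=\Big\lceil\min\Big\{n^{1/(2r+1)},\ \max\big(C_2\sqrt{\log n/\kappa},\ \kappa^{-1/(2r)}\big)\Big\}\Big\rceil,\qquad S=nm^{-2r}.$$
Either $S\le m$, or both $\theta\le1/n$ and $S\le p$. In either case
$$\theta S\le m,\qquad S\le\max(m,p). \tag{15}$$
By (11), for small $c_1$, the law of $(X,M\varepsilon)$ under each $g_\omega$ has relative entropy at most $\log(1+\chi^2)\le c_1^2m+\log2$ from its law under $\phi$.

The Varshamov–Gilbert bound (Tsybakov 2009) supplies at least $2^{m/8}$ points of $\{0,1\}^m$ at mutual Hamming distance at least $m/8$. By Lemma 6(b), the corresponding functions $|g_\omega^*|$ are separated in $L^2$ by $c\tau\sqrt m$. On the other hand,
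$$\big\||\check g^*|-|g^*_\omega|\big\|\le\sqrt{2\pi}\,d(\check g,g_\omega).$$
Fano's inequality now bounds the risk below by $cm^{-2r}$, which is the claim. $\square$

### Proof of Theorem 2

For parts (i) and (ii), norms are taken over $[-m,m]$. Write
$$\hat\psi-\hat W\phi_{\hat\sigma}^*=\xi+D+\zeta,\qquad D=g^*w-\phi^*_\sigma W,\qquad \zeta=\phi^*_\sigma W-\phi^*_{\hat\sigma}\hat W .$$
Since $E(\hat\sigma^2-\sigma^2)^2\le C/n$, Lemma 3 gives $E|\zeta(t)|^2\le Cn^{-1}e^{-ct^2}$. Hence $N\|\zeta\|^2$ and $N\langle\xi,\zeta\rangle$ are $O_p(1)$. The function $D$ depends only on the errors outside $\mathcal I$, so (8) applies conditionally to $\langle\xi,D\rangle$. Therefore
$$\hat\lambda_m=N\|\xi\|^2+N\|D\|^2+O_p(1+\sqrt n\,\|D\|). \tag{16}$$

*Part (i):* Under $H_0$, $n\|D\|^2=O_p(1)$ by Lemma 3. With $h_{jl}=\langle\xi_j,\xi_l\rangle$, (8) and (16) give
$$\hat\lambda_m-2m=\frac2N\sum_{l<j}h_{jl}+O_p(1).$$
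Conditionally on the $\Delta_j$,
$$\begin{aligned}Eh_{jl}^2&=\iint_{[-m,m]^2}e^{i(t-s)(\Delta_j-\Delta_l)}\{\phi_\sigma^*(t-s)-\phi_\sigma^*(t)\phi_\sigma^*(s)\}^2\,ds\,dt\\&=\frac{2\sqrt\pi\,m}{\sigma}e^{-(\Delta_j-\Delta_l)^2/(4\sigma^2)}+O(1).\end{aligned}$$
As $N^{-1}\sum\Delta_j^2=O_p(\kappa)=o_p(1)$, the conditional variance of $2N^{-1}\sum_{l<j}h_{jl}$ is $(4\sqrt\pi\,m/\sigma)(1+o_p(1))$.

By Proposition 3.2 of de Jong (1987), the standardized sum is asymptotically normal if each of the following sums over distinct indices is of smaller order than $(\operatorname{Var}\sum h_{jl})^2\asymp N^4m^2$:
$$\sum Eh_{jl}^4,\qquad \sum Eh_{jl}^2h_{jk}^2,\qquad \sum Eh_{jl}h_{lk}h_{ku}h_{uj}.$$
By (8), the first two are $O(N^2m^3)$ and $O(N^3m^2)$. Each term of the third is the trace of a product of four covariance operators, each of norm $O(1)$ and trace $O(m)$. That sum is therefore $O(N^4m)$. Since $m\to\infty$, $m\le\sqrt n$ and $\hat\sigma/\sigma\to_p1$, the result follows.

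*Part (ii):* We have $D=W(g^*-\phi_\sigma^*)+g^*(w-W)$ with $|W|\ge1/2$. By Lemma 3 and (6), the second term has expected squared norm at most $C(1+m^{2-2r})/n$. By (9) and (16),
$$\hat\lambda_m-2m\ge N\|D\|^2/2-O_p(\sqrt m).$$
Thus, for any $m\to\infty$ with $m\le\bar m$, the power is at least $0.95$ when
$$\int_{-m}^m|g^*-\phi_\sigma^*|^2\ge C(\sqrt m+m^{2-2r})/n. \tag{17}$$
Under $H_1$ the left side is at least $2\pi\rho^2-Cm^{-2r}$. For the chosen $m$ we have $\sqrt m/n\le m^{-2r}$ and $m^2\le n$, so $\rho^2\ge Cm^{-2r}$ suffices. The size is at most $0.06$ by part (i).

*Part (iii):* Norms are now taken over $\mathcal T$. The choice of $m$ ensures that
$$mx_n\le n,\qquad \sqrt{mx_n}+x_n\le2nm^{-2r}.$$
The net argument for (14) applies unchanged. Under $H_0$ we have $\|g^*w_\Delta\|\le n^{-5}$ for all $\Delta$, so (4) has probability $o(1)$ when $C_1$ is large. The size is therefore at most $0.07$.

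Now suppose $H_1$ holds with $\rho^2\ge Cm^{-2r}$, for a sufficiently large $C$. By (6), either $\int_{|t|\le\log n}|g^*-\phi_\sigma^*|^2\ge\rho^2$ or $\|g^*\|^2\ge\rho^2$. In the first case (17) holds with cut-off $\log n$, because $\rho^2\ge n^{-4r/(4r+1)}$.

In the second case take $v=X\beta$, which lies in $\mathcal V$ with probability $1-o(1)$. By (8) and (9), the left side of (4) is at least
$$n\|g^*\|^2-O_p(\sqrt n\,\|g^*\|+\sqrt m).$$
This exceeds the threshold with probability $1-o(1)$. Finally, $m^{-2r}=s(x_n)\le10s(p\log n)$.

*Part (iv):* Take random signs $\omega$, with $S$ as in Lemma 6(c), and
$$m=\Big\lceil\min\Big\{n^{2/(4r+1)},\ \max\big(C_2\sqrt{\log n/\kappa},\ s(p)^{-1/(2r)}\big)\Big\}\Big\rceil .$$
Either $S\le1$, or both $\theta\le1/n$ and $S\le p$. In either case
$$\theta S\le1,\qquad S\le p. \tag{18}$$
By (11), $\chi^2\le Cc_1^2\le1$ for small $c_1$, so the error probabilities of any test sum to at least $1/2$. By Lemma 6(b), each $g_\omega$ is at distance at least $cm^{-r}$ from every $\phi_\sigma$ with $\sigma\ge\sigma_0$. $\square$

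### Proof of Corollary 1

Sufficiency follows from Theorems 1(i) and 2(ii). For necessity, let $m_0=n^{1/(2r+1)}$ for estimation and $m_0=n^{2/(4r+1)}$ for testing. If the condition on $p$ fails, then $\kappa m_0^2\to\infty$ along a subsequence.

Fix $J>1$ and take $m=\lceil m_0/J\rceil$. Along the subsequence $\theta\to0$ and, because $r\ge1$, eventually $S\le nm^{-2}\le p$. Also $S\le J^{2r+1}m$ for estimation and $S\le J^{4r+1}$ for testing. Thus (15), respectively (18), holds eventually. The preceding proofs give the lower bound $cJ^{2r}m_0^{-2r}$, and $J$ is arbitrary. $\square$

### Proof of Theorem 3

We convert a sample from the problem in Assumption 3 into a sample from (1). Choose an integer $J>\max\{1/\gamma,r/(2\nu)\}$ and put
$$n=k^J,\qquad m=4\sqrt{k/\kappa},\qquad \delta=c_1m^{-r}.$$
Then $p>k$ for large $k$, and $\rho_n=o(\delta)$.

*Step 1: a Gaussian coefficient vector.* Take $n$ pairs $(x_j,z_j)$, and append $p-k$ independent $N(0,1)$ coordinates to each $x_j$. Draw $T\sim m^2\chi^2_p/(8n)$. Since $T/(2k)\to_p1$, we have $T>2k/\pi$ with probability $1-o(1)$. Add $(T-2k/\pi)^{1/2}x_{j,k+1}$ to $z_j$, so that under (5) the hidden coefficient vector has squared length $T$. Then apply one uniformly random rotation to all the $x_j$, and collect them as the rows of $X$.

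Up to an error $o(1)$ in total variation, $X$ has IID $N(0,1)$ entries and
$$z=mXb+e\pmod1,\qquad b\sim N(0,I_p/(8n)), \tag{19}$$
with $X,b,e$ independent. Under (5), the $e_j$ modulo one have density
$$h_0(y)=\sum_{l\in\mathbb Z}e^{-\pi l^2/4}e^{2\pi ily}.$$
In the other case (19) holds with uniform $e_j$.

*Step 2: dilution.* Replace each $z_j$, independently with probability $1-\delta$, by a fresh uniform variable. Then (19) still holds. The $e_j$ now have density $h=1+\delta(h_0-1)$ under (5), and $h=1$ otherwise.

*Step 3: responses.* We complete the covariance of $Xb$ to a spherical one, a device used in lattice sampling by Peikert (2010). With probability $1-o(1)$ we have $\|X\|^2\le4n$, and we may draw
$$Y^{(1)}\sim N\big(0,\ \tfrac12I_n-XX'/(8n)\big).$$
Next draw the $Y_j^{(2)}$ independently from $N(0,1/2)$, conditioned on $m(Y^{(1)}_j+Y^{(2)}_j)=z_j$ modulo one. Each is a discrete distribution, which can be truncated to $[-n,n]$ with negligible error. Output $X$ and
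$$Y=Y^{(1)}+Y^{(2)}+X\tilde b,$$
with $\tilde b\sim N(0,I_p)$ drawn independently. All these operations take time polynomial in $k$.

*Step 4: the distribution of the output.* Put $V=Y^{(1)}-Xb$ and $\varepsilon=V+Y^{(2)}$, so that $Y=X(b+\tilde b)+\varepsilon$. Given $X$, the vector $V$ is $N(0,I_n/2)$ and independent of $e$. By (19), the constraint in Step 3 reads $m(V_j+Y_j^{(2)})=e_j$ modulo one.

Given $X$, the pairs $(V_j,Y_j^{(2)})$ are therefore IID with density
$$\pi^{-1}e^{-v^2-y^2}\,h(m(v+y))/\vartheta(my),$$
where $\vartheta$ is the density of $N(0,m^2/2)$ modulo one. Its Fourier series gives $\vartheta=1+O(e^{-m^2})$. So $\varepsilon$ is within $O(ne^{-m^2})=o(1)$, in total variation, of a vector independent of $X$ whose coordinates are IID with density proportional to $\phi(y)h(my)$. Call this density $g_1$ under (5). In the other case it is $\phi$.

Given $(X,\varepsilon,b)$, the law of $b+\tilde b$ is within $|b|$ of $N(0,I_p)$ in total variation, and $E|b|\le\sqrt\kappa\to0$. The output is thus within $o(1)$ of model (1), with an independent $\beta\sim N(0,I_p)$ and error density $g_1$ or $\phi$.

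*Step 5: distinguishing the two cases.* The density $g_1$ is even and at most $2\phi$. Apart from a normalizing factor $1+o(1)$,
$$g_1^*(t)=e^{-t^2/2}+\delta\sum_{l\ne0}e^{-\pi l^2/4}e^{-(t-2\pi lm)^2/2}.$$
The second term has Sobolev norm at most $C\delta m^r$, so $g_1\in\mathcal G$ for small $c_1$. Also $g_1^*\ge c\delta$ on $|t-2\pi m|\le1$, so $\|g_1-\phi_\sigma\|\ge c\delta>\rho_n$. A polynomial time test separating at $\rho_n$ would therefore distinguish the two cases with advantage $3/4-o(1)$, contradicting Assumption 3.

Finally, suppose that a polynomial time estimator $\check g$ has risk $O(\rho_n^2)$. Truncate its values to $[0,1]$, which does not increase its distance from any translate of $\phi$ or $g_1$. The functional
$$\Theta(f)=\Big|\int f(y)\phi(y)e^{2\pi imy}dy\Big|$$
is Lipschitz in $L^2$. The Fourier series of $h$ shows that, uniformly for $|a|\le1$,
$$\Theta(g_1(\cdot-a))\ge c\delta,\qquad \Theta(\phi(\cdot-a))=O(e^{-m^2}).$$
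As $d(\check g,g)=o_p(\delta)$, the value $\Theta(\check g)$ distinguishes the two cases with probability $1-o(1)$. It can be computed to within $o_p(\delta)$ by averaging over $\lceil n^{2r+1}\rceil$ standard normal draws. This again contradicts Assumption 3. $\square$

## B Appendix B: Tables

**Table 1** Exponents from Corollary 2. Risk and squared separation are of order $n^{-a+o(1)}$

| $r$ | $\gamma$ | Estimation $a^*$ | Estimation $a^P$ | Testing $a^*$ | Testing $a^P$ |
|---|---|---|---|---|---|
| 3/4 | 0.1 | 0.60 | 0.60 | 0.7125 | 0.675 |
| 3/4 | 0.4 | 0.60 | 0.45 | 0.60 | 0.45 |
| 3/4 | 0.8 | 0.20 | 0.15 | 0.20 | 0.15 |
| 2 | 0.4 | 0.80 | 0.80 | 8/9 | 8/9 |
| 2 | 0.8 | 0.40 | 0.40 | 0.40 | 0.40 |
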